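# Lower Bounds on the Number of Hot-Starts After a Low-Rank Change of a Quadratic Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex quadratic program (QP) can be solved by repeatedly hot-starting a solver for a reference QP. We ask how many hot-starts are needed when the constraint matrices agree and the Hessian exceeds the reference Hessian by a positive semidefinite matrix of rank $k$ and relative size $\delta$. Without inequality constraints, $k+1$ suffice. We show that inequalities destroy this property. Our bounds are worst-case bounds for deterministic methods that access the reference Hessian only through hot-starts, with arbitrary vector data, and through matrix-vector products. Even for $k=1$ and arbitrarily small $\delta$, solving a QP in $n$ variables exactly takes $\Theta(n)$ such queries. For $\epsilon\le\delta\le1/2$, relative accuracy $\epsilon$ takes $\Theta(\min\{n,\log(1/\epsilon)/\log(1/\delta)\})$ queries, whatever the rank. Plain iterative refinement is therefore optimal up to a constant factor until it has used $n$ hot-starts. For $\kappa=1+\delta\ge3/2$, unrestricted dimension, and $\epsilon$ below a fixed negative power of $\kappa$, the number of queries is $\min\{k,\sqrt\kappa\}\log(1/\epsilon)$ up to a factor $O(\log 2k)$.

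**Keywords:** quadratic programming – hot starts – iterative refinement – low-rank update – oracle complexity – lower bounds

## 1 Introduction

Consider a feasible quadratic program (QP)

$$\min_{d\in\mathbb R^n}\ \tfrac12d^TWd+g^Td\qquad\text{s.t.}\quad Ad+c=0,\quad d\ge\ell, \tag{1}$$

in which $W$ is positive definite and $A$ has full row rank. Suppose that a solver has been set up for a reference QP

$$\min_{d\in\mathbb R^n}\ \tfrac12d^T\widetilde Wd+\widetilde g^Td\qquad\text{s.t.}\quad Ad+\widetilde c=0,\quad d\ge\widetilde\ell, \tag{2}$$

with $\widetilde W$ positive definite, and that it can be hot-started for any $\widetilde g$, $\widetilde c$, and $\widetilde\ell$. Johnson, Kirches, and Wächter [5] solve (1) by a sequence of such hot-starts. Their first method extends iterative refinement to QPs. Their second accelerates the first with a Krylov solver once the active set appears to have settled. They prove local convergence of both, and also allow the constraint matrix to change.

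For linear systems, acceleration pays off most clearly when the error in the reference has low rank. Let

$$W=\widetilde W+UU^T,\qquad U\in\mathbb R^{n\times k},\qquad UU^T\preceq\delta\,\widetilde W,\qquad\kappa:=1+\delta. \tag{3}$$

If (1) has no bounds, the Sherman–Morrison–Woodbury formula gives the exact solution after $k+1$ hot-starts, whatever the values of $n$ and $\delta$. We ask how much of this survives when the bounds are present.

We answer the question for deterministic methods that learn about $\widetilde W$ only through hot-starts and matrix-vector products. All other data are known to them. In the worst case over instances, the following holds.

- **Exact solution takes $\Theta(n)$ queries**, even for a change of rank one and arbitrarily small size. This is the order needed to read all of $\widetilde W$. The hard instances are nondegenerate and strictly complementary.
- **Small changes cannot be accelerated.** For $\delta\le1/2$, iterative refinement has relative error at most $\delta^T$ after $T$ hot-starts. For each $\alpha>1$ there is a constant $C$ such that no method guarantees less than $(\delta/C)^{\alpha(T+1)}$ when $n\ge C(T+1)$, even for rank one.
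- **For large changes, rank and accuracy enter as a product.** For $\delta\ge1/2$, unrestricted $n$, and $\epsilon\le\kappa^{-C}$, relative accuracy $\epsilon$ needs $\Omega(\min\{k/\log2k,\sqrt\kappa\}\log(1/\epsilon))$ queries, and $O(\min\{k,\sqrt\kappa\}\log(1/\epsilon))$ suffice.

The lower bounds are the contribution of this paper. The upper bounds follow from known methods.

### 1.1 Motivation

Changes of the form (3) arise when a few coupling terms are added to an objective, and they are among the building blocks of quasi-Newton updates. Becker and Fadili [2] and Becker, Fadili, and Ochs [3] showed that a proximal problem whose metric is changed by rank $k$ reduces to a monotone equation in $k$ unknowns. They solve this equation by bisection or a semismooth Newton method, and exactly in structured special cases. Wang, Fadili, and Ochs [11] extended the reduction to resolvents. Li and Yuan [6] recently gave a method with $O(\log^2(1/\epsilon))$ proximal calls for metrics with a diagonal-plus-rank-one factor. These works do not say how many calls are necessary.

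The lower bounds that we know of do not settle this either. Those of Nemirovsky and Yudin [9] for convex minimization in $k$ variables concern methods that see only values and gradients of the reduced function. A hot-start returns all $n$ variables and may alter every cost coefficient, right-hand side, and bound. Arjevani and Shamir [1] and Woodworth and Srebro [12] allow exact solves of subproblems, but their subproblems are coupled in a dimension that grows with the number of queries. Exponentially long parametric solution paths [8] bound the number of pivots, but not the number of hot-starts.

We use the resisting oracle of [9] and the idea of two blocks that must take turns from [1]. One step, in which coordinates close to their tolerance are frozen, is borrowed from discrepancy theory [7]. The new ingredient is a polyhedron on which a coupling of fixed rank carries an arbitrarily long exchange between the blocks.

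**Structure of the Article.** Section 2 defines the query model, and Section 3 collects the upper bounds. Section 4 treats changes of rank one, and Section 5 changes of higher rank. Section 6 discusses limitations and open questions.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|d\|_{\widetilde W}^2=d^T\widetilde Wd$. The solution of (1) is $d_*$, and $e_\iota$ is the unit vector of coordinate $\iota$. The bracket $[P]$ is $1$ if the statement $P$ holds and $0$ otherwise. The letter $C$ denotes positive constants, which are absolute unless stated otherwise.

## 2 Hot-Starts as Queries

### 2.1 The Query Model

A method is given $A$, $g$, $c$, $\ell$, $U$, and $\delta$. It may perform any amount of exact computation, and it may make queries of two kinds.

- *Hot-start.* The method chooses $\widetilde g$, $\widetilde c$, $\widetilde\ell$, and optionally upper bounds, such that (2) is feasible. Bounds may be infinite. It receives the solution $d$ together with $\widetilde Wd$.
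- *Product.* The method chooses $d$ and receives $\widetilde Wd$.

In both cases we say that $d$ is *recorded*. The method can test feasibility by itself, and it can compute multipliers from $d$ and $\widetilde Wd$. Infinite or coinciding bounds give it linear solves with the reference KKT matrix of any active set. Both algorithms of [5] therefore fit the model.

Let $Q(n,k,\delta,\epsilon)$ be the least number of queries with which some deterministic method returns a vector $\widehat d$ with

$$\|\widehat d-d_*\|_{\widetilde W}\le\epsilon\,\|d_*\|_{\widetilde W} \tag{4}$$

on every instance (1), (3) with at most $n$ variables and at most $k$ columns in $U$. We write $n=\infty$ if the dimension is unrestricted.

### 2.2 Changing the Reference During the Run

Our adversaries build $\widetilde W$ while the method is running. They treat the output $\widehat d$ as one last product query, so that it is recorded too. A method that stops early is padded with zero products.

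**Lemma 1** *Suppose that some queries have been answered for $\widetilde W$. Let $y$ be orthogonal to all recorded vectors, let $\omega>0$, and put $\widetilde W'=\widetilde W+yy^T/\omega$.*

*i) All answers are also correct for $\widetilde W'$.*

*ii) If $\widehat d$ is recorded, then $\|\widehat d-d\|^2_{\widetilde W'}\ge(y^Td)^2/\omega$ for every $d$.*

*Proof.* The added term is nonnegative, and it vanishes with its gradient at every recorded vector. This gives *i)*. Part *ii)* follows from $y^T\widehat d=0$. $\square$

In all our instances, $A$ and $\widetilde W$ are block diagonal with two blocks, and only $U$ couples them. Every query then splits into two independent parts, which can be answered one after the other. Round $t$ handles the $t$-th query. Its *mover* is block $b_t$, where $b_t=1$ for odd $t$ and $b_t=2$ for even $t$. The adversary first answers in the other block, then enlarges the Hessian of the mover as in Lemma 1, and finally answers in the mover. The method thus behaves exactly as it would on the final matrix.

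## 3 Upper Bounds

For $z\in\mathbb R^k$, let $d(z)$ solve (2) with the data $(g+Uz,c,\ell)$. The optimality conditions show that $d_*=d(z_*)$, where $z_*=U^Td_*$.

### 3.1 Equality-Constrained Problems

Without bounds, $d(z)$ is affine and is determined by $k+1$ hot-starts. The linear equation $z=U^Td(z)$ then yields $z_*$ and $d_*$. This is the Sherman–Morrison–Woodbury formula.

### 3.2 Inequality-Constrained Problems

With bounds, $d(z)$ is only piecewise affine. Adding the variational inequalities for $d(z)$ and $d(z')$ gives

$$\|d(z)-d(z')\|_{\widetilde W}^2\le-(z-z')^TU^T\big(d(z)-d(z')\big).$$

By (3), it follows that

$$\|d(z)-d(z')\|_{\widetilde W}\le\sqrt\delta\,\|z-z'\|,\qquad\|U^Td\|\le\sqrt\delta\,\|d\|_{\widetilde W}. \tag{5}$$

In the present setting, iterative refinement [5, Algorithm 1] is the recurrence $d_{i+1}=d(U^Td_i)$. We start it at $d_0=0$.

**Proposition 1**

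*i) $Q(n,k,\delta,0)\le n$.*

*ii) After $T$ hot-starts, iterative refinement satisfies (4) with $\epsilon=\delta^T$.*

*iii) For $0<\epsilon<1$, we have $Q(\infty,k,\delta,\epsilon)\le C\min\{k,\sqrt\kappa\}\ln(2\kappa/\epsilon)$.*

*Proof.* The matrix $\widetilde W$ is determined by $n$ products, which gives *i)*. Part *ii)* follows from (5).

For *iii)* we use the reduction of [2, 3]. Let $\varphi(z)$ be $\frac12\|z\|^2$ minus the optimal value of the QP that defines $d(z)$. Then $\nabla\varphi(z)=z-U^Td(z)$. The function $\varphi$ is $1$-strongly convex, has a $\kappa$-Lipschitz gradient, and is minimal at $z_*$. One hot-start evaluates $\varphi$ and $\nabla\varphi$. By (5), the vector $d(z)$ satisfies (4) as soon as

$$\varphi(z)-\varphi(z_*)\le\tfrac12(\epsilon/\kappa)^2\|z_*\|^2.$$

Started at $0$, the accelerated gradient method reduces this gap to $\kappa(1-\kappa^{-1/2})^i\|z_*\|^2$ in $i$ steps [10, Section 2.2]. The center-of-gravity method reduces it to $(1-1/e)^{i/k}$ times the oscillation of $\varphi$ on an initial convex body that contains $z_*$ [4, Theorem 2.1]. We take the ball about $0$ of radius $\|\nabla\varphi(0)\|$. This radius lies between $\|z_*\|$ and $\kappa\|z_*\|$, so the oscillation is at most $2\kappa^3\|z_*\|^2$. $\square$

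## 4 Changes of Rank One

Each block will store the same string of digits. Block 1 decides the odd digits and block 2 the even ones, and each block copies the other's digits through the scalar coupling. In each round, the mover decides one further digit. It does so in a way that keeps the solution of the other block away from the span of the vectors recorded there.

### 4.1 A Family of Two-Block QPs

Let $0<\delta\le1/2$, and let $M,D\ge1$ be integers. Put

$$\beta=\frac1{900M^2},\qquad\theta=\frac\delta5,\qquad\rho=\beta\theta.$$

Block $b$ *owns* position $j\in\{1,\dots,D\}$ if $j\equiv b\pmod 2$, and $b'$ denotes the other block. Define

$$(a_j^b,\tau_j^b)=\begin{cases}\big(\rho^{j-1},\ 2M^2(a_j^b)^2\big)&\text{if $b$ owns $j$,}\\[2pt]\big(\theta\rho^{j-1},\ (a_j^b)^2/8\big)&\text{otherwise,}\end{cases}\qquad w_j^b=a_j^b+\frac\delta2\big(a_j^b-a_j^{b'}\big),$$

and $\tau_0^b=2M^2/\beta$. We omit the superscript when the block is clear. In each block,

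$$a_{j+1}\le\beta a_j,\qquad\tau_{j+1}\le\beta\tau_j,\qquad\begin{cases}0<w_j\le2a_j&\text{if $j$ is owned,}\\-2a_j\le w_j\le-a_j&\text{otherwise.}\end{cases} \tag{6}$$

A block has the variables $x_0$, $s$, $p_j$, $x_{j,i}$, and $q_{j,i}$, for $1\le j\le D$ and $0\le i\le M$. With the abbreviation $z_j=\sum_ii\,x_{j,i}$, its constraints are

$$\begin{gathered}x_0=1,\qquad\sum_{i}x_{j,i}=1,\qquad s=\sum_ja_jz_j,\\ p_j-q_{j,i}=5\beta M^2a_j^2\,x_{j,i}-i\,w_j\sum_{l>j}a_lz_l,\\ x_{j,i}\ge0,\qquad q_{j,i}\ge0,\qquad x_0,s,p_j\ge-1.\end{gathered} \tag{7}$$

By (6), the bounds $-1$ are never active.

Let $\xi^b$ be the vector with the entries $\tau_0x_0$ and $\tau_jx_{j,i}$ for $j,i\ge1$. We index these entries by $0$ and $(j,i)$. The reference objective of block $b$, whose variables we collect in $d^b$, is

$$\tfrac12s^2+\sum_jp_j+\sum_{j,i}g_{j,i}x_{j,i}+\tfrac\eta2\|d^b\|^2+\tfrac12(\xi^b)^TH_b\,\xi^b. \tag{8}$$

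Here $g_{j,i}=4\tau_j[i\ne0]$ if $j$ is owned, and $g_{j,i}=\frac12a_j|w_j|i^2$ otherwise. The number $\eta>0$ is fixed in Lemma 2. The matrices $H_1,H_2\succeq0$ are the only data unknown to the method.

The change has a single column $u$, defined by $u^Td=\sqrt{\delta/2}\,(s^1-s^2)$, where $s^b$ is the variable $s$ of block $b$. It satisfies $uu^T\preceq\delta\widetilde W$.

For $\sigma\in\{0,\dots,M\}^D$, let $d[\sigma]$ be the point with $x_{j,i}=[i=\sigma_j]$ and $q_{j,\sigma_j}=0$ in both blocks. For $i\ne\sigma_j$, it has

$$q_{j,i}=5\beta M^2a_j^2-(\sigma_j-i)w_j\sum_{l>j}a_l\sigma_l\ \ge\ \beta M^2a_j^2>0.$$

The equations and active bounds determine $d[\sigma]$, and there are as many of them as there are variables. Hence $d[\sigma]$ is a nondegenerate vertex, and $A$ has full row rank. Let $\xi^b[\sigma]$ be the value of $\xi^b$ there.

**Lemma 2** *There is $\eta>0$, depending only on $M$, $D$, and $\delta$, such that the following holds for every $\sigma$. We have $\eta\|d[\sigma]\|^2\le1$. Moreover, if*

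$$\Big\|H_b\,\xi^b[\sigma]+9\sum_{j\text{ owned by }b,\ \sigma_j\ne0}e_{(j,\sigma_j)}\Big\|_\infty\le1\qquad\text{for }b=1,2, \tag{9}$$

*then $d_*=d[\sigma]$, and strict complementarity holds.*

*Proof.* Use (7) to eliminate $x_0$, $s$, $p_j$, and the $q_{j,i}$ with $i\ne\sigma_j$. In particular,

$$p_j=q_{j,\sigma_j}+5\beta M^2a_j^2x_{j,\sigma_j}-\sigma_jw_j\sum_{l>j}a_lz_l .$$

Near $d[\sigma]$, the only remaining constraints are $q_{j,\sigma_j}\ge0$ and the simplex constraints on $(x_{j,i})_i$. We compute the partial derivatives of the objective of (1) at $d[\sigma]$. There are finitely many $\sigma$, so we can choose $\eta$ such that $\eta\|d[\sigma]\|^2\le1$ and the $\eta$-term contributes at most $\beta M^2\min_{b,j}(a_j^b)^2$ to each derivative. The derivative with respect to $q_{j,\sigma_j}$ is then positive.

The terms $\frac12(s^b)^2+\frac12(u^Td)^2$ have derivative $\sum_lw_l\sigma_l$ with respect to $s^b$. They therefore contribute $ia_j\sum_lw_l\sigma_l$ to the derivative with respect to $x_{j,i}$. The variables $p_l$ contribute

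$$-ia_j\sum_{l<j}w_l\sigma_l+5\beta M^2a_j^2\,[i=\sigma_j],$$

which cancels the effect of the earlier digits. By (6), the later digits contribute at most $4\beta M^2a_j^2$ in absolute value. We have $10\beta M^2a_j^2\le\tau_j/2$. Together with (9), this shows that the derivative with respect to $x_{j,i}$ lies within $\frac32\tau_j$ of

$$\pi_{j,i}=ia_jw_j\sigma_j+g_{j,i}-9\tau_j\,[\,j\text{ is owned and }i=\sigma_j\ne0\,].$$

We claim that $\pi_{j,i}-\pi_{j,\sigma_j}\ge4\tau_j$ for $i\ne\sigma_j$. If $j$ is not owned, the difference is $\frac12a_j|w_j|(i-\sigma_j)^2\ge\frac12a_j^2=4\tau_j$. If $j$ is owned and $\sigma_j=0$, it equals $4\tau_j$. If $j$ is owned and $\sigma_j\ne0$, then $\pi_{j,i}\ge0$ and $\pi_{j,\sigma_j}\le(1+4-9)\tau_j$.

In each simplex, the derivative is therefore strictly smallest at $i=\sigma_j$. The optimality conditions hold with positive multipliers for all active bounds. $\square$

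### 4.2 The Adversary

The adversary maintains a string $\sigma$, and in this subsection $\xi^b$ means $\xi^b[\sigma]$ for the current string. It also maintains a growing subspace $S_b$ that contains the $\xi$-part of every vector recorded in block $b$. Let $P_b$ be the orthogonal projector onto $S_b^\perp$, and put $\gamma=1/100$. A coordinate $\iota$ is *fresh* if $\|e_\iota-P_be_\iota\|\le\gamma$ for $b=1,2$. A coordinate that ceases to be fresh never becomes fresh again.

> **Algorithm 1** Adversary for a change of rank one
>
> Initialize $\sigma=0$, $H_1=H_2=0$, $S_1=S_2=\{0\}$, and $j_0=0$. For $t=1,\dots,N$, with $b=b_t$:
>
> 1. Answer the query in block $b'$, and add the recorded $\xi$-part to $S_{b'}$.
> 2. Put $h=P_b\xi^b/\|P_b\xi^b\|$, and add $h$ to $S_b$.
> 3. Let $j_t$ be the least position after $j_{t-1}$ that is owned by $b$ and has a fresh coordinate $(j_t,i)$. Put $f_t=e_{(j_t,i)}$.
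> 4. If $\|P_{b'}\xi^{b'}\|<\tau^{b'}_{j_t}/3$, set $\sigma_{j_t}=i$. In that case also put $y_t=\gamma h-P_bf_t$ and $\omega_t=y_t^T\xi^b$, using the new $\sigma$. Add $9y_ty_t^T/\omega_t$ to $H_b$, and add $y_t$ to $S_b$.
> 5. Answer the query in block $b$, and add the recorded $\xi$-part to $S_b$.
> 6. For each coordinate $\iota$ with $|Z^b_\iota|>1/20$, add $e_\iota$ to $S_b$. We say that $\iota$ is then *frozen* in block $b$.

The vector used in Step 6 is

$$Z^b=\sum_r(\lambda_ry_r+f_r),\qquad\lambda_r=y_r^T\xi^b/\omega_r, \tag{10}$$

where the sum runs over the rounds so far in which block $b$ was the mover and changed a digit. The vector inside the norm in (9) is exactly $9Z^b$. Each $y_t$ is orthogonal to $S_b$ as it stood at the start of round $t$. Hence Lemma 1 applies, and the vectors $y_r$ of one block are mutually orthogonal.

**Lemma 3** *Let $C_0=1.2\cdot10^8$, $\alpha>1$, $M\ge2C_0/(\alpha-1)$, and $D=\lfloor\alpha N\rfloor$. Then Algorithm 1 is well-defined, and $\omega_t>0$ whenever it is used. At the end, $\|Z^b\|_\infty\le0.09$ for both blocks. For $t=1,\dots,N+1$, round $t$ starts with*

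$$\|P_b\xi^b\|\ge\tau^b_{j_{t-1}}/3,\qquad b=b_t. \tag{11}$$

*Proof.* We use induction on the rounds. The estimates in the second and third parts hold after any number of completed rounds.

*Progress.* For $t=1$, inequality (11) holds because $\|\xi^1\|=\tau_0$. If the test in Step 4 fails, its failure is (11) for the next round. Otherwise $\xi^{b'}$ increases by $\tau^{b'}_{j_t}f_t$, and freshness gives

$$\|P_{b'}\xi^{b'}\|\ge(1-\gamma-\tfrac13)\tau^{b'}_{j_t}\ge\tau^{b'}_{j_t}/3 .$$

After Step 2, the old vector $\xi^b$ lies in $S_b$ and is therefore orthogonal to $P_bf_t$. Since $\|y_t\|^2\le2$ and $\beta\le\gamma/9$, we obtain

$$\omega_t\ge\tfrac\gamma3\tau^b_{j_{t-1}}-2\tau^b_{j_t}\ge\tau^b_{j_t}>0. \tag{12}$$

*Effect of later digits.* Fix a block. After round $t$, only digits beyond $j_t$ change, so $\xi$ moves by at most $2\beta\tau_{j_t}$ in total. By (6) and (12), a term of (10) with $r\le t$ subsequently moves by at most $4\beta^{1+t-r}$. All terms present after round $t$ therefore move by at most $8\beta\le\gamma$ altogether. A new term has $\lambda_r=1$ and norm at most $2\gamma$, so its norm never exceeds $3\gamma$.

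*Size of $Z$.* A coordinate that is not frozen satisfied $|Z_\iota|\le1/20$ at the last execution of Step 6 for this block, if there was one. It therefore satisfies $|Z_\iota|\le1/20+\gamma$.

Now suppose that $\iota$ was first frozen in round $t$. Terms from later rounds vanish in coordinate $\iota$, because $y_r\perp e_\iota$ and $\iota$ is no longer fresh. After round $t-2$ we had $|Z_\iota|\le1/20$, where $Z=0$ if $t\le2$. After round $t$ we had $|Z_\iota|>1/20$. The preceding part shows that from then on

$$0.04=\tfrac1{20}-\gamma\le|Z_\iota|\le\tfrac1{20}+4\gamma=0.09.$$

The vectors $\lambda_ry_r$ are mutually orthogonal and have norm at most $2$, and the $f_r$ are distinct unit vectors. Hence $\|Z\|\le3\sqrt N$, and at most $9N/0.04^2=5625N$ coordinates are frozen. The other steps add at most $3N$ vectors, so $\dim S_b\le6000N$ throughout.

*Supply of positions.* We have $\sum_\iota\|e_\iota-P_be_\iota\|^2=\dim S_b$. Thus at most $2\cdot6000N/\gamma^2=C_0N$ coordinates are not fresh. Each owned position that Step 3 skips has $M$ such coordinates. At most $C_0N/M\le(\alpha-1)N/2$ positions are therefore skipped in total, and each skip advances the position by two. So Step 3 finds a position $j_t\le t+(\alpha-1)N\le\alpha N$. $\square$

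### 4.3 The Lower Bound

**Theorem 1** *For each $\alpha>1$ there is a constant $C_\alpha$ with the following property. Let $0<\delta\le1/2$ and $T\ge0$. There are data $A,g,c,\ell,u$ with at most $C_\alpha(T+1)$ variables such that, for every deterministic method making at most $T$ queries, some $\widetilde W\succ0$ satisfies $uu^T\preceq\delta\widetilde W$ and*

$$\|\widehat d-d_*\|_{\widetilde W}\ \ge\ (\delta/C_\alpha)^{\alpha(T+1)}\,\|d_*\|_{\widetilde W}\ >\ 0$$

*for $W=\widetilde W+uu^T$. The solution $d_*$ is a nondegenerate vertex at which strict complementarity holds.*

*Proof.* Take $N=T+1$, $M=\lceil2C_0/(\alpha-1)\rceil$, and $D=\lfloor\alpha N\rfloor$. The number of variables is $2(2+D+2D(M+1))\le C_\alpha N$. Run Algorithm 1, with the output as the last query.

Then let $b=b_{N+1}$ and $h=P_b\xi^b/\|P_b\xi^b\|$, and add $\gamma hh^T/(h^T\xi^b)$ to $H_b$. This adds $\gamma h$ to $H_b\xi^b$. Since $9\cdot0.09+\gamma<1$, condition (9) holds, and $d_*=d[\sigma]$ by Lemma 2. Lemma 1*ii)* and (11) give

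$$\|\widehat d-d_*\|^2_{\widetilde W}\ge\gamma\,h^T\xi^b\ge\tfrac\gamma3\tau^b_{j_N}\ge\tfrac\gamma{24}\rho^{2D}.$$

At $d_*$, each block has $|s|\le2M$, $\|\xi^b\|_1\le2\tau_0$, and $\|H_b\xi^b\|_\infty\le10$. Hence

$$0<\|d_*\|^2_{\widetilde W}\le8M^2+1+40\tau_0,$$

and the right-hand side depends only on $\alpha$. The claim follows from $\rho=\beta\delta/5$ and $D\le\alpha N$. $\square$

**Corollary 1** *Let $k\ge1$ and $0\le\epsilon\le\delta\le1/2$ with $\delta>0$. Put $X=\ln(1/\epsilon)/\ln(1/\delta)$, with $X=\infty$ for $\epsilon=0$.*

*i) We have $\min\{n,X\}/C-1\le Q(n,k,\delta,\epsilon)\le\lceil\min\{n,X\}\rceil$.*

*ii) If $\delta\to0$, $X\to\infty$, and $n/X\to\infty$, then $Q(n,k,\delta,\epsilon)/X\to1$.*

*Proof.* The upper bound is Proposition 1. By Theorem 1, either $C_\alpha(Q+1)>n$ or

$$Q+1\ge\frac{\ln(1/\epsilon)}{\alpha\ln(C_\alpha/\delta)}.$$

Taking $\alpha=2$ gives *i)*. In *ii)*, the first alternative eventually fails for each fixed $\alpha$, and we let $\alpha$ tend to $1$. $\square$

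A vertex is determined by its active set and the known constraints. Merely identifying the optimal active set therefore also takes $\Omega(n)$ queries. The hard instances satisfy the regularity assumptions of the local convergence results in [5], so degeneracy is not the cause.

## 5 Changes of Higher Rank

We now make each reduction of the error cost many rounds. The rounds are grouped into levels. Within a level, the blocks pass a chain of orthogonal directions back and forth, as in [1]. When the directions are used up, the adversary fixes one symbol of a word. This opens new coordinates, on which the next level can start afresh.

### 5.1 A QP Over Words

Let $m,L\ge1$ be integers, and put

$$N=mL,\qquad k=3m,\qquad\nu=\frac{4m}{\ln2m}\ge4,\qquad R=10N(3m+1).$$

In Sections 5.1 and 5.2, $O(\cdot)$ hides factors of at most $(2m)^C$, independent of $L$ and of the parameter $\rho\le1/2$. We take $\rho=(2m)^{-C_1}$, with $C_1$ so large that every term written $O(\rho)$ below is at most $1/10$ in size.

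Let $G$ be a finite subset of the ball of radius $3m^2$ in $\mathbb R^k$ such that every point of the ball is within distance $\rho$ of $G$. A *symbol* is a triple $(z^1,z^2,r)\in G\times G\times\{1,\dots,R\}$. Let $V$ be the set of words of $L$ symbols, and write $z_j^b(v)$ for the vectors in the $j$-th symbol of $v\in V$. Define

$$w_j^b=z_j^b+\nu^2(z_j^1+z_j^2),\qquad S^b=\sum_{j=1}^L\rho^jz_j^b,\qquad g^b=-\sum_{l<j}\rho^{l+j}(w_l^b)^Tz_j^b,$$

all regarded as functions on $V$. We identify real functions on $V$ with vectors in $\mathbb R^V$.

Block $b$ has variables $x\in\mathbb R^V$ and $s\in\mathbb R^k$, with the constraints

$$\sum_vx_v=1,\qquad s=\sum_vx_vS^b(v),\qquad x\ge0,\qquad s\ge-1.$$

The last bounds are never active, because $S^b=O(\rho)$. The reference objective is

$$\tfrac12\|s\|^2+(g^b)^Tx+\tfrac12\rho^{2L+1}\|x\|^2+\tfrac12x^TH_bx .$$

Again only $H_1,H_2\succeq0$ are unknown to the method. The change is $U^Td=\nu(s^1+s^2)$, so (3) holds with $\delta=2\nu^2$.

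### 5.2 The Adversary

Round $t=(j-1)m+i$, where $1\le i\le m$, is step $i$ of level $j$. Put $a_i=(1+8/\nu)^{(m-i)/2}$, so that $1\le a_i\le2m$. Define

$$\mu_t^b=\begin{cases}-(1+1/\nu)\,a_i&\text{if }b=b_t,\\a_i&\text{otherwise,}\end{cases}\qquad\phi_t^b=\nu a_i-\mu_t^b .$$

These numbers satisfy

$$\phi_t^b=-\mu_t^b-\nu^2(\mu_t^1+\mu_t^2),\qquad\phi_t^b\mu_t^b\ \begin{cases}\ge-(\nu+3)a_i^2&\text{if }b=b_t,\\=(\nu-1)a_i^2&\text{otherwise.}\end{cases} \tag{13}$$

The next lemma lets the adversary cancel all earlier answers at the end of a level.

**Lemma 4** *A system of at most $R/5$ homogeneous linear equations in $R$ unknowns has a solution with one entry equal to $1$ and all other entries in $[-\frac12,\frac12]$.*

*Proof.* The orthogonal projector $P$ onto the solution space has trace at least $4R/5$, so $P_{rr}\ge4/5$ for some $r$. The vector $Pe_r/P_{rr}$ has $r$-th entry $1$. The squares of its other entries sum to $1/P_{rr}-1\le1/4$. $\square$

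The adversary builds a word $v_*$, one symbol per level, together with functions $\chi_j$ on $V$. Below, $x$ denotes the $x$-part of a recorded vector.

> **Algorithm 2** Adversary for a change of rank $3m$
>
> Initialize $H_1=H_2=0$, $\chi_0\equiv1$, $y_0^1\equiv2$, and $\omega_0^1=2$. For $t=1,\dots,N$, at step $i$ of level $j$:
>
> 1. Answer the query in block $b_{t+1}$.
> 2. Choose a unit vector $q_t\in\mathbb R^k$ orthogonal to the earlier $q_r$ of this level, and to $\sum_vx_v\chi_{j-1}(v)z_j^b(v)$ for both $b$ and every $x$ recorded in block $b$.
> 3. If $i=m$, choose $\bar z^b\in G$ within distance $\rho$ of $\zeta^b=\sum_r\mu_r^bq_r$, summed over the rounds of level $j$. Consider functions $\chi_j$ of the following form. The value is $\psi_r$ on words that begin with the first $j-1$ symbols of $v_*$ followed by $(\bar z^1,\bar z^2,r)$, and it is $0$ on all other words. Choose $\psi\in\mathbb R^R$ by Lemma 4 so that
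> $$\sum_vx_v\chi_j(v)=0\qquad\text{and, if }j<L,\qquad\sum_vx_v\chi_j(v)z^b_{j+1}(v)=0$$
> for both $b$ and every $x$ recorded in block $b$. Let the $j$-th symbol of $v_*$ be $(\bar z^1,\bar z^2,r)$, where $\psi_r=1$.
> 4. For $b=1,2$, put
> $$y_t^b=\rho^{2j}\big(\phi_t^b\,\chi_{j-1}\,q_t^Tz_j^b-[i=m]\,\chi_j\big),\qquad\omega_t^b=\rho^{2j}\big(\phi_t^b\mu_t^b-[i=m]\big).$$
> 5. For $b=b_t$, add $yy^T/\omega$ to $H_b$, where $y=y_{t-1}^b+y_t^b$ and $\omega=\omega_{t-1}^b+\omega_t^b$.
> 6. Answer the query in block $b_t$.
>
> Finally, for $b=b_{N+1}$, add $y_N^b(y_N^b)^T/\omega_N^b$ to $H_b$.

**Lemma 5** *Algorithm 2 is well-defined, and its updates satisfy the hypotheses of Lemma 1. For the final matrices, the solution of (1) has $x=e_{v_*}$ in both blocks, and*

$$\|d_*\|^2_{\widetilde W}=O(1),\qquad\|\widehat d-d_*\|^2_{\widetilde W}\ge\rho^{2L}.$$

*Proof.* *The choices exist.* In Step 2, the sums vanish for all vectors recorded before $\chi_{j-1}$ was chosen. At most $2i$ block vectors have been recorded since then. There are thus at most $3i-1<k$ conditions on $q_t$. In Step 3 we have $\|\zeta^b\|\le3m^2$, and there are at most $2N(3m+1)=R/5$ equations.

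*The updates are admissible.* By Steps 2 and 3, $y_t^b$ is orthogonal to all vectors recorded in block $b$ when it is defined. The mover of round $t$ gave its previous answer in Step 1 of round $t-1$, before $y_{t-1}^b$ was defined. Both parts of $y$ are therefore orthogonal to all its recorded vectors. The same argument applies to the final update.

Let $j'$ be the level of round $t-1$, with $j'=0$ for $t=1$. We claim that $\omega\ge\rho^{2j'}$ in Step 5. If $i\ge2$, then (13) and $a_{i-1}^2=(1+8/\nu)a_i^2$ give

$$\omega/\rho^{2j'}\ge(\nu-1)a_{i-1}^2-(\nu+3)a_i^2-1=(4-8/\nu)a_i^2-1\ge1.$$

If $i=1$, then $\omega^b_{t-1}\ge2\rho^{2j'}$ and $\omega_t^b=\rho^{2j'}O(\rho)$, which proves the claim. In the final update, $\omega_N^b=(\nu-2)\rho^{2L}\ge2\rho^{2L}$.

*The gradient of the hidden terms.* The directions of a level are orthonormal, so $q_t^Tz_j^b(v_*)=\mu_t^b+O(\rho)$. Also $\chi_j(v_*)=1$ for all $j$. Hence $y_t^b(v_*)=\omega_t^b+\rho^{2j}O(\rho)$, and every update has $y(v_*)/\omega=1+O(\rho)$. Each $y_t^b$ with $t\ge1$ occurs in exactly one update of $H_b$. Up to a constant function,

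$$H_be_{v_*}=\sum_{t=1}^N\lambda_t^b\,y_t^b,\qquad\lambda_t^b=1+O(\rho). \tag{14}$$

*Optimality.* Fix a block, omit its superscript, and eliminate $s$. When $x=e_{v_*}$ in both blocks, the derivative of the objective of (1) with respect to $x_v$ is

$$F(v)+(H_be_{v_*})(v)+\rho^{2L+1}[v=v_*],$$

where

$$F(v)=\sum_j\rho^jz_j(v)^T\Big(\sum_l\rho^lw_l(v_*)-\sum_{l<j}\rho^lw_l(v)\Big).$$

Let $v\ne v_*$ first differ from $v_*$ in symbol $j$, and put $\Delta=z_j(v)-z_j(v_*)$. The summands of $F$ with index below $j$ agree at $v$ and $v_*$. In the summands with index $j$ or higher, the contributions of $w_l$ with $l<j$ cancel inside the parentheses. Therefore

$$F(v)-F(v_*)=\rho^{2j}\big(w_j(v_*)^T\Delta+O(\rho)\big). \tag{15}$$

In (14), the functions from levels below $j$ depend only on the first $j-1$ symbols, so they agree at $v$ and $v_*$. Those from levels above $j$ total $\rho^{2j}O(\rho)$. At level $j$ we have $\chi_{j-1}(v)=1$, and (13) gives

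$$\sum_t\phi_t^bq_t=-\zeta^b-\nu^2(\zeta^1+\zeta^2)=-w_j(v_*)+O(\rho),$$

where the sum runs over the rounds of that level. Consequently,

$$(H_be_{v_*})(v)-(H_be_{v_*})(v_*)=\rho^{2j}\big(-w_j(v_*)^T\Delta+1-\chi_j(v)+O(\rho)\big). \tag{16}$$

Lemma 4 ensures that $\chi_j(v)\le1/2$. Adding (15) and (16), we find that the derivative at $v$ exceeds that at $v_*$ by at least $\rho^{2j}(\frac12-O(\rho))>0$. So $x=e_{v_*}$ in both blocks is optimal.

*The norms.* An update contributes $y(v_*)^2/\omega=O(\rho^{2j'})$ to $\|d_*\|^2_{\widetilde W}$, with $j'=L$ for the final one. There are at most $m$ updates for each $j'$, and the other terms are $O(1)$. Thus $\|d_*\|^2_{\widetilde W}=O(1)$. The final update and Lemma 1*ii)* give

$$\|\widehat d-d_*\|^2_{\widetilde W}\ge(1+O(\rho))^2\,\omega_N^b\ge\rho^{2L}.\qquad\square$$

### 5.3 The Lower Bound

**Theorem 2** *There is an absolute constant $C$ for which the following statements hold.*

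*i) Let $m,L\ge1$, $k=3m$, and $\delta=32(m/\ln2m)^2$. Every deterministic method that makes fewer than $mL$ queries has relative error at least $(2m)^{-CL}$ on some instance of (1), (3).*

*ii) Let $k\ge1$, $\delta\ge1/2$, and $0<\epsilon\le\kappa^{-C}$. Then*

$$\frac1C\min\Big\{\frac k{\ln2k},\sqrt\kappa\Big\}\ln\frac1\epsilon\ \le\ Q(\infty,k,\delta,\epsilon)\ \le\ C\min\{k,\sqrt\kappa\}\ln\frac1\epsilon .$$

*Proof.* To *i)*: The queries and the output fit into $N=mL$ rounds. Lemma 5 and $\rho=(2m)^{-C_1}$ give the bound. Call its constant $C_2$.

To *ii)*: The upper bound is Proposition 1*iii)*. If $k<3$ or $\delta<32/(\ln2)^2$, the minimum in the lower bound is at most an absolute constant. Corollary 1 with $\delta=1/2$ then applies.

Otherwise, let $m$ be the largest integer with $3m\le k$ and $32(m/\ln2m)^2\le\delta$. Since $m+1\le2m$ violates one of these conditions, $m/\ln2m$ is at least a constant multiple of $\min\{k/\ln2k,\sqrt\kappa\}$. From $\ln2m\le\sqrt{2m}$ we also get $2m\le\kappa$. For $\epsilon\le\kappa^{-2C_2}$, the integer

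$$L=\Big\lfloor\frac{\ln(1/\epsilon)}{2C_2\ln2m}\Big\rfloor$$

is therefore positive, and $(2m)^{-C_2L}>\epsilon$. By *i)*,

$$Q\ge mL\ge\frac{m\ln(1/\epsilon)}{4C_2\ln2m}.\qquad\square$$

The two bounds in *ii)* match when $k/\ln2k\ge\sqrt\kappa$. In that range, a change of rank $k$ costs as much, up to a constant factor, as a change of full rank.

The lower bounds also carry over to changes of the constraint matrix alone. Append variables $r\in\mathbb R^k$ with objective $\frac12\|r\|^2$ and inactive bounds, and use $\widetilde W$ for the variables $d$. Impose $r=0$ in the reference QP and $r=U^Td$ in the new QP. The Hessians now agree, and the constraint matrices differ by rank at most $k$. A query to the extended reference amounts to one query to the original reference. The norm of the solution grows by a factor of at most $\sqrt\kappa$. Theorems 1 and 2*i)* thus remain valid in this setting, with the relative error divided by $\sqrt\kappa$.

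## 6 Conclusions

For deterministic methods that use the reference QP as a black box, there is no Sherman–Morrison–Woodbury formula once inequalities are present. A change of rank one can require $\Omega(n)$ queries for an exact solution, where two suffice without inequalities. For small changes in high dimension, the worst-case rate of plain iterative refinement is asymptotically optimal. The gains that Krylov acceleration offers once the active set is known cannot be guaranteed from the start.

These are worst-case statements. The instances are badly scaled, the constants in Theorem 1 are very large, and the dimension in Theorem 2 is at least exponential in the number of queries. The results do not conflict with the good practical performance reported in [5]. They also do not cover methods that inspect the solver's factorization or pivots, or that exploit known structure in $\widetilde W$. Some restriction of this kind is necessary, since a method that reads all of $\widetilde W$ for free needs no queries.

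We have not determined whether randomization helps, or whether the factor $\log2k$ between the bounds in Theorem 2 can be removed. It is also open whether Theorem 1 holds for QPs with only bound constraints and a well-conditioned reference Hessian.
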